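\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\g}[1]{\mathsf{#1}}
\newcommand{\ASV}{\mathsf{ASV}}
\newcommand{\MP}{\underline{\mathsf{MP}}}
\newcommand{\NR}{\mathsf{NR}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\crd}{\mathsf{cr}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\id}{\mathrm{id}}

\title{The Adversarial Stackelberg Threshold Problem in Mean-Payoff Games with Three Followers is $\Sigma^1_2$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the adversarial Stackelberg value of mean-payoff games when the leader faces several followers who respond with a pure Nash equilibrium. As in the definition given by Filiot, Gentilini and Raskin for one follower, approximate responses count only when no exact one exists. With one follower, the threshold problem is in $\g{NP}$, the value is rational, and finite-memory strategies approach it. We prove that, for every number $k\geq3$ of followers, the threshold problem is complete for the level $\Sigma^1_2$ of the analytical hierarchy. Hardness holds for games whose value is $0$ or $1$, so it also covers the gap problem. We also construct a game with three followers whose value is positive and not hyperarithmetical, and in which every hyperarithmetical strategy of the leader has value $0$. The case of two followers is left open.
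\end{abstract}

\section{Introduction}

This paper is about mean-payoff games on finite graphs in which one player, the \emph{leader}, commits to a strategy before the other players, the \emph{followers}, choose theirs. In synthesis, the leader is the system to be designed and the followers are its users. The users are rational, but the system has no say in which rational behaviour they adopt. The best payoff that the leader can guarantee in this situation is the \emph{adversarial Stackelberg value} ($\ASV$).

Filiot, Gentilini and Raskin~\cite{FGR} introduced this value for a single follower. They noticed that the follower may have no best response, because the leader can pay him a little more the longer he waits. Their definition therefore uses exact best responses when there are some, and $\epsilon$-best responses otherwise. They proved that deciding $\ASV>c$ is in $\g{NP}$, and that the value is effectively definable in linear real arithmetic, hence rational. Balachander, Guha and Raskin~\cite{BGR} added that finite-memory strategies approach the value.

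We ask how far these results extend to a system with several users. We keep the definition of~\cite{FGR} and replace best responses by Nash equilibria among the followers, as is usual in rational synthesis~\cite{FKL,KPV}. All strategies are pure.

\paragraph{Main contributions}
First, we show that the threshold problem is in $\Sigma^1_2$ for any number of followers (Theorem~\ref{thm:upper}). Second, we prove the matching lower bound for three followers, on games whose value is $0$ or $1$ (Theorem~\ref{thm:lower}). So even an oracle for first-order arithmetic does not allow one to approximate the value. Third, we show that $\Delta^1_2$ strategies approach the value, and that every $\Delta^1_2$ set can be coded into the value of a game with three followers and into all its strategies of positive value (Theorem~\ref{thm:strategies}). Finally, if the leader is not required to leave the followers an equilibrium, we get the usual non-cooperative rational synthesis problem. We show that it is $\Pi^1_1$-hard with three followers (Theorem~\ref{thm:ncrs}).

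The proof turns the example without a best response of~\cite[Lemma~3]{FGR} into a register. The amount that a follower can secure at a given point of the game is a real number chosen by the leader. It \emph{helps} her, because no continuation that pays him less is an equilibrium. It also \emph{binds} her, because she must be ready to pay it. When this amount is a supremum that is not attained, the two effects can be balanced exactly. Three followers can then pass a real number around forever without error.

Our lower bounds have two limits. They say nothing about two followers. They also use exact equilibria. The definition of~\cite{BGR} allows only $\epsilon>0$. It gives the same value as that of~\cite{FGR} for one follower, but it gives the value $0$ to all our games.

\paragraph{Closely related work}
Non-cooperative rational synthesis is decidable for $\omega$-regular objectives and any number of followers~\cite{KPV,CFGR}. For mean-payoff objectives, two neighbouring problems also stay decidable with many players. Deciding whether some pure Nash equilibrium meets given payoff bounds is $\g{NP}$-complete~\cite{UW}; see~\cite{GS} for the cooperative Stackelberg value. Checking a given finite-memory strategy of the leader against all Nash responses is $\g{coNP}$-complete~\cite{BRB}.

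On the negative side, non-cooperative rational synthesis is undecidable for reachability costs with negative weights~\cite{BGR24}, and $\Sigma^1_1$-hard when the preferences are arbitrary $\omega$-automatic relations~\cite{BFGR}. Zero-sum games are undecidable for Boolean combinations of mean-payoff conditions~\cite{Velner}. In our games each player maximizes a single mean-payoff, and we use none of these reductions. We do borrow from weighted timed games~\cite{BBM,BGK} the idea of storing counters in the prime exponents of a small number, and of testing them by multiplying this number back to $1$.

\paragraph{Structure of the paper}
Sect.~2 fixes the definitions. Sect.~3 proves the upper bound and Sect.~4 the lower bound. Sect.~5 draws the consequences for strategies, values and rational synthesis. Two coding lemmas are proved in the appendix.

\section{Preliminaries and notations}

\paragraph{Games and strategies}
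A \emph{mean-payoff game with $k$ followers} consists of a finite directed graph $(V,E)$ without dead ends, a partition of $V$ among Players $0,\dots,k$, and weight functions $w_0,\dots,w_k:E\to\mathbb{Z}$. Player~0 is the leader. Plays and histories are infinite and finite paths. The payoff of Player~$a$ in a play $\pi$ is $\MP_a(\pi)=\liminf_n \frac1n w_a(\pi_{\leq n})$. A strategy of Player~$a$ selects a successor after each history that ends in one of his vertices.

\paragraph{Nash responses and the adversarial Stackelberg value}
Fix an initial vertex $v$ and a strategy $\sigma_0$ of the leader. For $\epsilon\geq0$, a tuple $\bar\tau$ of strategies of the followers is an \emph{$\epsilon$-Nash response} to $\sigma_0$ if no follower can gain more than $\epsilon$ by changing his own strategy. We write $\NR^\epsilon(\sigma_0)$ for the set of these tuples. Their outcomes are the \emph{$\epsilon$-Nash outcomes}, or \emph{Nash outcomes} when $\epsilon=0$. Let
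\[
\ASV(\sigma_0)(v)=\sup_{\epsilon\geq0\,\mid\,\NR^\epsilon(\sigma_0)\neq\varnothing}\ \ \inf_{\bar\tau\in\NR^\epsilon(\sigma_0)}\MP_0(\g{Out}_v(\sigma_0,\bar\tau))
\quad\text{and}\quad \ASV(v)=\sup_{\sigma_0}\ASV(\sigma_0)(v).
\]
For $k=1$ this is the value of~\cite{FGR}.\footnote{In~\cite{FGR}, a response must be rational from every initial vertex. This does not change $\ASV(v)$. On histories that start elsewhere the leader can play a memoryless strategy, and Nash responses then exist~\cite{BDS}.} The \emph{threshold problem} asks, given a game, a vertex $v$ and $c\in\mathbb{Q}$, whether $\ASV(v)>c$.

\paragraph{Nash outcomes}
Once $\sigma_0$ is fixed, we only consider plays and histories from $v$ that are compatible with it, and we call these histories \emph{nodes}. We say that \emph{the others hold follower $a$ to $\rho$ from the node $h$} if the other followers have strategies that ensure $\MP_a\leq\rho$ after $h$, whatever $a$ does. Let $\val_a(h)$ be the infimum of these $\rho$. The next lemma is standard; see~\cite[Lemma~6]{BRB}.

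\begin{lemma}\label{lem:nash}
If $\pi$ is an $\epsilon$-Nash outcome, then the others hold each follower $a$ to $\MP_a(\pi)+\epsilon$ from each prefix of $\pi$. Conversely, $\pi$ is an $\epsilon$-Nash outcome if the others hold each follower $a$ to $\MP_a(\pi)+\epsilon$ from each node in which $a$ has just left $\pi$.
\end{lemma}
\begin{proof}
For the first claim, the others keep their strategies from the response. For the second, the followers follow $\pi$, and when one of them leaves it the others switch to the strategies given by the hypothesis.
\end{proof}

\paragraph{The analytical hierarchy}
Strategies, plays, reals and sequences of those are coded in $2^\omega$. A set is $\Pi^1_1$ if it is defined by an arithmetical formula preceded by universal quantifiers over $2^\omega$. It is $\Sigma^1_2$ if it is defined by a $\Pi^1_1$ formula preceded by existential quantifiers over $2^\omega$. It is $\Delta^1_2$ if it and its complement are $\Sigma^1_2$, and \emph{hyperarithmetical} if it and its complement are $\Pi^1_1$. Hardness refers to computable many-one reductions. We use the following classical facts~\cite[Chapter~4]{Mos}.
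\begin{description}
\item[(D1)] Every $\Sigma^1_2$ subset of $\N$ has the form $\{n\mid\mathcal P_n\neq\varnothing\}$, where a $\Pi^1_1$ definition of $\mathcal P_n\subseteq2^\omega$ is computable from $n$.
\item[(D2)] From a $\Pi^1_1$ definition of $\mathcal P\subseteq2^\omega$ one effectively obtains trees $T_\xi\subseteq\N^*$ such that $\xi\in\mathcal P$ iff $T_\xi$ has no infinite branch. Whether $u\in T_\xi$ is computable from $u$ and the first $|u|$ bits of $\xi$. For a single computable tree, having no infinite branch is $\Pi^1_1$-complete.
\item[(D3)] Every nonempty $\Pi^1_1$ subset of $2^\omega$ has a $\Pi^1_1$ subset with exactly one element. Every nonempty $\Sigma^1_2$ subset of $2^\omega$ has a $\Delta^1_2$ element.
\end{description}

\section{Witnesses for the $\ASV$ with several followers}

A direct translation of $\ASV(v)>c$ has three alternating blocks of quantifiers over strategies. We save one by listing the profitable deviations in advance.

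\begin{theorem}\label{thm:upper}
For any number of followers, the relation $\ASV(\sigma_0)(v)>c$ is $\Sigma^1_2$, uniformly in the game. Hence the threshold problem is in $\Sigma^1_2$.
\end{theorem}
\begin{proof}
We claim that $\ASV(\sigma_0)(v)>c$ iff there are a real $\epsilon\geq0$, a rational $c'>c$, a tuple $\bar\tau$, and a strategy $\tau_{h,a,n}$ and a real $\rho_{h,a,n}$ for every node $h$, follower $a$ and $n\in\N$, such that:
\begin{enumerate}
\item $\bar\tau\in\NR^\epsilon(\sigma_0)$;
\item after $h$, the strategy $\tau_{h,a,n}$ of $a$ ensures $\MP_a>\rho_{h,a,n}$;
\item for every play $\pi$ with $\MP_0(\pi)<c'$ there are a prefix $h$ and some $a,n$ with $\MP_a(\pi)+\epsilon\leq\rho_{h,a,n}$.
\end{enumerate}
The three conditions are $\Pi^1_1$, so the claim proves the theorem.

If they hold, then by Lemma~\ref{lem:nash} every $\epsilon$-Nash outcome has $\MP_0\geq c'$, and so $\ASV(\sigma_0)(v)>c$. Conversely, assume $\ASV(\sigma_0)(v)>c$. Choose $\epsilon$, $\bar\tau$ and $c'>c$ such that 1 holds and all $\epsilon$-Nash outcomes have $\MP_0\geq c'$. Let $R_{h,a}$ be the set of reals $\rho$ such that $a$ can ensure $\MP_a>\rho$ after $h$. Choose a sequence $(\rho_{h,a,n})_n$ in $R_{h,a}$ such that each element of $R_{h,a}$ is at most one of its terms, and choose strategies as in 2. Suppose that a play $\pi$ violates 3. Then $\MP_a(\pi)+\epsilon\notin R_{h,a}$ for all its prefixes $h$ and all $a$. By Borel determinacy~\cite{Martin}, the others hold $a$ to $\MP_a(\pi)+\epsilon$ from $h$. So $\pi$ is an $\epsilon$-Nash outcome by Lemma~\ref{lem:nash}, a contradiction.
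\end{proof}

\section{Hardness for three followers}

\begin{theorem}\label{thm:lower}
Given a $\Pi^1_1$ definition of a set $\mathcal P\subseteq2^\omega$, one can compute a mean-payoff game with three followers and a vertex $v_0$ such that $\ASV(v_0)=1$ if $\mathcal P\neq\varnothing$, and $\ASV(v_0)=0$ otherwise. Hence, for every $k\geq3$, the threshold problem with $k$ followers is $\Sigma^1_2$-complete.
\end{theorem}

The second sentence follows from the first, (D1) and Theorem~\ref{thm:upper}, as we can add followers who own no vertex. To prove the first, we restate $\mathcal P\neq\varnothing$ as a question about one real register, and then implement this register in a game.

\subsection{A problem about one real register}

\paragraph{Escapes}
A set $F\subseteq(0,1]$ is \emph{effectively closed} if it is obtained from $(0,1]$ by removing a computably enumerable family of open rational intervals. Let $F_2,F_3,F_5,F_7$ be such sets. An \emph{escape} from $z_0\in(0,1]$ is a sequence $e_0e_1\dots$ over $\{2,3,5,7\}$ such that the frequency of the letter $7$ tends to $0$ and, with $z_{n+1}=z_n/e_n$, we have $z_n\notin F_{e_n}$ for all $n$.

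\begin{lemma}\label{lem:escape}
There is a computable injection $\xi\mapsto x_\xi$ from $2^\omega$ onto an effectively closed set $C\subseteq[\frac12,1]$, with a computable inverse, that has the following property. From a $\Pi^1_1$ definition of $\mathcal P$ one can compute effectively closed sets $F_2,F_3,F_5,F_7$ such that $\xi\in\mathcal P$ iff there is no escape from $x_\xi$.
\end{lemma}
\begin{proof}[Proof sketch - full proof in Appendix]
Distinct points of $C$ have an irrational ratio. So $z_n$ determines $\xi$ and the number of occurrences of each letter. The letters $2$ and $3$ build the codes of successive nodes of $T_\xi$, and $5$ marks the completion of a node. The letter $7$ is a penalty for never completing one.
\end{proof}

\paragraph{Automata on a real number}
The game will test membership in effectively closed sets with the following device. A \emph{real automaton} has finitely many states, each existential or universal, and finitely many transitions $(q,\varphi,q')$, at least one from each state. The \emph{guard} $\varphi(z,z')$ is a finite conjunction of non-strict linear inequalities with rational coefficients. It always includes $0\leq z'\leq1$, and $\varphi(z,0)$ must be false for $z>0$. A transition inside a strongly connected component must have a guard $z'=\theta z$. We require that either $0<\theta<1$ for all transitions inside the component, or $\theta>1$ for all of them. The component is then called \emph{shrinking} or \emph{growing}. A component with no inner transition counts as shrinking.

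A family $(S_q)$ of subsets of $(0,1]$ is an \emph{invariant} if the following holds for each $z\in S_q$: for some transition $(q,\varphi,q')$ if $q$ is existential, and for all of them if $q$ is universal, there is $z'\in S_{q'}$ with $\varphi(z,z')$. Let $(L(q))$ be the largest invariant.

\begin{lemma}\label{lem:automaton}
From an effectively closed set $F$ one can compute a real automaton and a state $q_F$ without incoming transitions such that $L(q_F)=F$.
\end{lemma}
\begin{proof}[Proof sketch - full proof in Appendix]
A universal loop selects one of the removed intervals by scaling the register. An existential move rounds the register up to the left end of this interval, or down to its right end. A simulated counter machine checks that the result is indeed that end.
\end{proof}

\subsection{Implementing the register}

\paragraph{Elementary gadgets}
From now on the followers are Players 1, 2 and 3, and a vector lists their three weights or payoffs. We use rational weights; multiplying them by a common denominator does not change the $\ASV$. Weights that are not mentioned are $0$. We use a constant $M\geq4$, fixed later, and a constant $\top$ that is at least $M$ and at least every other weight. No weight is negative.

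A gadget has one entry and may have a continuing exit. We write $X;Y$ for sequential composition. Each occurrence of a gadget is a fresh copy. Let $a$ be a follower and let $P$ be a polytope with rational corners.
\begin{itemize}
\item $\g{Block}(a)$ is a vertex owned by Player~2 if $a\neq2$, and by Player~3 if $a=2$. The owner either continues, or moves to a sink whose loop pays $0$ to $a$, $0$ to himself and $\top$ to the remaining follower. $\g{Cap}(a)$ is the same, except that the sink pays $M$ to $a$.
\item $\g{Leaf}(P)$ is a vertex of the leader with one cycle of length two for each corner of $P$. Both edges of the cycle have that corner as their weight. $\g{Mix}_a(P)$ is the same, except that $a$ owns the vertex and the middle vertex of each cycle is a $\g{Block}(a)$.
\item $\g{Wait}(a)$ is a vertex of $a$ with a self-loop that pays $0$ to $a$ and $\top$ to the other followers. When he leaves it, the play continues through $\g{Cap}(a)$.
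\item $\g{All}_a(X_1,\dots,X_n)$ is a vertex of $a$ with the branches $\g{Block}(a);X_i$.
\item $\g{Offer}_a(X)$ is a vertex where $a$ enters $X$ or continues through $\g{Block}(a)$.
\item $\g{Demand}_a(X)$ is a vertex where $a$ enters $\g{Block}(a);X$ or continues through $\g{Cap}(a)$.
\item $\g{Pay}(a)$ is $\g{Offer}_a(\g{Leaf}(P))$ for the segment $P$ in which $a$ gets any amount in $[0,M]$ and the other followers get $\top$.
\end{itemize}
Every point of $P$ is the payoff of a play that stays on the cycles of $\g{Leaf}(P)$ or $\g{Mix}_a(P)$. Conversely, the payoff of such a play is componentwise at most some point of $P$, namely any limit point of its averages.

\paragraph{Credits}
Fix $\sigma_0$. A vertex of a follower is \emph{free} if it is not the vertex of a $\g{Block}$ or a $\g{Cap}$. The \emph{credit} $\crd_a(h)$ is the maximum of $0$ and of $\val_a(g)$ over the proper prefixes $g$ of $h$ that end in a free vertex of $a$. We record five facts.
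\begin{description}
\item[(F1)] A play $\pi$ is not a Nash outcome if $\MP_a(\pi)<\val_a(h)$ or $\MP_a(\pi)<\crd_a(h)$ for some follower $a$ and prefix $h$. It is a Nash outcome if, for each $a$, the others hold $a$ to $\MP_a(\pi)$ from each prefix $g$ that ends in a free vertex of $a$. They do so whenever $\MP_a(\pi)=\top$ or $\MP_a(\pi)>\val_a(g)$.
\item[(F2)] If the path from $h$ to an extension $h'$ meets no free vertex of $a$ before its last vertex, then $\val_a(h)\leq\val_a(h')$.
\item[(F3)] At the vertex of $\g{All}_a$ or $\g{Mix}_a$ we have $\val_a=0$. At $\g{Offer}_a(X)$, $\val_a$ is the same as at the entry of $X$. At $\g{Demand}_a(X)$, it is the same as at the $\g{Cap}(a)$ that follows.
\item[(F4)] Let $h$ enter $\g{Wait}(a)$, and let $h^m$ be the node in which $a$ has looped $m$ times and left. Then $\val_a(h)=\sup_m\val_a(h^m)\leq M$ and $\crd_a(h^m)=\max(\crd_a(h),\val_a(h))$.
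\item[(F5)] Let $b\neq a$. At the entry of $\g{Block}(b)$, $\g{Cap}(b)$, $\g{Wait}(b)$ or $\g{Pay}(b)$, $\val_a$ is at least the infimum of $\val_a$ over the nodes at the continuing exit. The same holds for $\g{Cap}(a)$ if we take the minimum with $M$.
\end{description}
A follower who moves to a sink gets $0$. With Lemma~\ref{lem:nash} this gives (F1), once we note that the sinks themselves are never used below as Nash outcomes: we apply the sufficient condition of (F1) only to plays that continue at every $\g{Block}$ and $\g{Cap}$, and we assert it only for those. It also gives (F2), since the others can steer the play to $h'$. For (F3) and (F4), observe that $\val_a$ is $0$ at $\g{Block}(a)$, is at most $M$ at $\g{Cap}(a)$, and is the maximum over the successors at a vertex of $a$, and that waiting forever pays him $0$. In (F5), the plays that do not reach the exit and that $a$ cannot avoid pay him $\top$, or $M$ in the case of $\g{Cap}(a)$.

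We call a node \emph{empty} if no Nash outcome extends it. We call it \emph{clean} if every Nash outcome that extends it ends in the sink of a $\g{Block}$ or a $\g{Cap}$.

\begin{lemma}\label{lem:pay}
If an empty node $h$ enters $\g{Pay}(a)$, then $\val_a(h)\leq\crd_a(h)$. So the gadget changes no credit.
\end{lemma}
\begin{proof}
The play that enters the leaf pays $\val_a(h)$ to $a$ and $\top$ to the other followers. From $h$, the others hold $a$ to exactly this amount. If it exceeded $\crd_a(h)$, the play would be a Nash outcome by (F1).
\end{proof}

\paragraph{Linear tests}
Let $\{a,b,t\}=\{1,2,3\}$, and consider an expression with rational coefficients
\[
\Theta(c,o)=p_ac_a+p_bc_b-m_ao_a-m_bo_b+\gamma,\qquad p_a,p_b,m_a,m_b\geq0 .
\]
We call $t$ the \emph{judge}. Define
\begin{align*}
P&=\{y\mid y_a,y_b\in[0,M],\ y_t=K-m_ay_a-m_by_b\},\\
P'&=\{y\mid y_a,y_b\in[0,M+1],\ y_t=K-\gamma-p_ay_a-p_by_b\},
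\end{align*}
with $K$ so large that $y_t\geq M$ on both sets, and let
\[
\g{Test}(\Theta)=\g{Offer}_t(\g{Leaf}(P));\ \g{Pay}(a);\ \g{Pay}(b);\ \g{Mix}_t(P').
\]
The leader \emph{plays the test with amounts} $o_a,o_b\in[0,M]$ if she gives exactly $o_a$ to $a$ and $o_b$ to $b$, both in $\g{Leaf}(P)$ and in their respective $\g{Pay}$ gadgets.

In the game that we build, all credits are at most $M$ at the entry of every test, whatever $\sigma_0$ is. We assume this in the next lemmas and check it once the game is defined.

\begin{lemma}\label{lem:test}
Let $h$ enter $\g{Test}(\Theta)$.
\begin{enumerate}
\item If $h$ is empty, then $\Theta(c,o)\geq0$ whenever $c_i\geq\crd_i(h)$ and $o_i\leq\val_i(h)$ for $i\in\{a,b\}$.
\item If the leader plays the test with amounts $o_a,o_b$, then $\val_a(h)\geq o_a$, $\val_b(h)\geq o_b$ and $\val_t(h)\geq M$. If moreover $o_i<c_i\leq\crd_i(h)$ for $i\in\{a,b\}$ and $\Theta(c,o)>0$, then $h$ is clean.
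\end{enumerate}
\end{lemma}
\begin{proof}
In both parts let $\kappa=K-m_ao_a-m_bo_b$.

1. By monotonicity we may take $c_i=\crd_i(h)$ and $o_i=\val_i(h)$. The payoff of the play that enters $\g{Leaf}(P)$ is at most some $y\in P$. The judge can choose this play, so $o_a\leq y_a$ and $o_b\leq y_b$. Hence $\kappa\geq y_t\geq\max(M,\val_t(h))$. By Lemma~\ref{lem:pay} and (F3), the credits of $a,b,t$ are therefore at most $c_a,c_b,\kappa$ throughout $\g{Mix}_t(P')$. If $\Theta(c,o)<0$, then $K-\gamma-p_ac_a-p_bc_b>\kappa$. As $c_a,c_b\leq M$, some $y'\in P'$ then has $y'_a>c_a$, $y'_b>c_b$ and $y'_t>\kappa$. A play on the cycles of $\g{Mix}_t(P')$ with payoff $y'$ is a Nash outcome by (F1), a contradiction.

2. The bounds for $a$ and $b$ follow from (F5). In $\g{Leaf}(P)$ the leader realizes the point of $P$ given by the amounts, so $\val_t(h)=\kappa\geq M$. Each of the three leaves pays $o_a<c_a$ to $a$ or $o_b<c_b$ to $b$, so it is not a Nash outcome. A play on the cycles of $\g{Mix}_t(P')$ has payoff at most some $y'\in P'$. If it were a Nash outcome, we would have $y'_a\geq c_a$ and $y'_b\geq c_b$. Then $\Theta(c,o)>0$ gives $y'_t<\kappa$, which contradicts (F1).
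\end{proof}

Part 2 needs a strict inequality, while part 1 yields a non-strict one. A follower without a best response closes this gap. For an affine map $f$ with positive slope, let
\[
\g{Cmp}(a,b,f)=\g{Wait}(a);\ \g{Test}(c_b-f(o_a)).
\]
The leader \emph{plays this comparison with amount} $d\in(0,M]$ if, after $m$ loops, she plays the test with $o_a=(1-2^{-m})d$ and $o_b=0$.

\begin{lemma}\label{lem:cmp}
Let $h$ enter $\g{Cmp}(a,b,f)$, and let $t$ be the judge.
\begin{enumerate}
\item If $h$ is empty, then $f(\val_a(h))\leq\crd_b(h)$.
\item If the leader plays with amount $d$, then $\val_a(h)\geq d$ and $\val_t(h)\geq M$. If moreover $0<f(d)\leq\crd_b(h)$, then $h$ is clean.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By (F2) and Lemma~\ref{lem:test}, $f(\val_a(h^m))\leq\crd_b(h)$ for every $m$. Now use (F4).

2. The two bounds follow from Lemma~\ref{lem:test}, (F4) and (F5). Waiting forever pays $0<d$ to $a$. Each test is clean by Lemma~\ref{lem:test} with $c_a=d$ and $c_b=f(d)$, because $o_a<d$.
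\end{proof}

\paragraph{Exact updates}
We say that a node $h$ \emph{stores} $r$ if
\[
\crd_2(h)\leq r,\qquad \crd_3(h)\leq r,\qquad r\leq\val_1(h),\qquad \crd_1(h)\leq\val_1(h).
\]
Credits never decrease, so we represent a number $z\in(0,1]$ by $r=2-z$. Dividing $z$ by $e\in\{2,3,5,7\}$ then becomes the map $f_e(r)=2-(2-r)/e$, and $f_e(r)>r$. Let $\g{Step}(e)$ be
\[
\begin{array}{ll}
\g{Demand}_2(\g{Cmp}(1,2,f_e));&\g{Offer}_1(\g{Cmp}(1,3,\id));\\
\g{Demand}_3(\g{Cmp}(2,3,\id));&\g{Offer}_2(\g{Cmp}(2,1,f_e^{-1}));\\
\g{Demand}_1(\g{Cmp}(3,1,\id));&\g{Offer}_3(\g{Cmp}(3,2,\id)).
\end{array}
\]
The demands pass a lower bound from each follower to the next, and the offers pass an upper bound.

\begin{lemma}\label{lem:step}
Let $h$ enter $\g{Step}(e)$ and let $h'$ be the node at its exit. Let $r\in[1,2)$ and $r'=f_e(r)$.
\begin{enumerate}
\item If $h$ is empty and stores $r$, then $\val_1(h)=r$ and $h'$ stores $r'$.
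\item If the leader plays the six comparisons with amounts $r,r,r',r',r',r'$, then $\val_1(h)\geq r$. If moreover $\crd_3(h)\geq r$ and $\val_1(h')\geq r'$, then the entries of the six comparisons are clean and $\crd_3(h')\geq r'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D_a$ and $O_a$ be the nodes at the demand and at the offer of Player~$a$. They occur in the order $D_2,O_1,D_3,O_2,D_1,O_3$.

1. We apply Lemma~\ref{lem:cmp} to the six comparisons in turn, and use (F2) and (F3) to relate values at different nodes.
\begin{itemize}
\item The first gives $r'\leq\max(\crd_2(h),\val_2(D_2))$. As $\crd_2(h)\leq r<r'$, we get $\val_2(D_2)\geq r'$.
\item The second gives $\val_1(O_1)\leq\crd_3(h)\leq r$. So $\val_1(h)=r$, and the credit of Player~1 after $O_1$ is $r$.
\item The third gives $r'\leq\val_2(D_2)\leq\max(\crd_3(h),\val_3(D_3))$. So $\val_3(D_3)\geq r'$.
\item The fourth gives $\val_2(D_2)\leq\val_2(O_2)\leq f_e(r)$. So the credit of Player~2 after $O_2$ is $r'$.
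\item The fifth gives $r'\leq\val_3(D_3)\leq\max(r,\val_1(D_1))$. So $\val_1(D_1)\geq r'$.
\item The sixth gives $\val_3(D_3)\leq\val_3(O_3)\leq r'$. So the credit of Player~3 after $O_3$ is $r'$.
\end{itemize}
Finally $r'\leq\crd_1(h')=\val_1(D_1)\leq\val_1(h')$.

2. We use (F5) and Lemma~\ref{lem:cmp}. From $h$, either Player~2 moves towards the first comparison, or Player~1 can enter the second. So $\val_1(h)\geq r$ and $\val_1(O_1)\geq r$. Suppose that $a\in\{2,3\}$ continues at $D_a$. The next comparison is judged by him, and in the one after it he waits with amount $r'$. He then reaches his own offer, with amount $r'$. So $\val_a(D_a)\geq r'$. The only comparison between $D_1$ and $h'$ is judged by Player~1, so $\val_1(D_1)\geq r'$. The credits that the six comparisons require are $r',r,r',r,r',r'$. They are provided by $D_2$, the hypothesis on $\crd_3(h)$, $D_3$, $O_1$, $D_1$ and $D_2$, respectively.
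\end{proof}

\paragraph{Membership tests}
Let $F$ be effectively closed, and take the automaton of Lemma~\ref{lem:automaton}. Assign the \emph{levels} $2,5,8,\dots$ to its components in a topological order that starts with $\{q_F\}$. In a state $q$ of level $\ell$ we represent $z$ by $r_q(z)=\ell-z$ if the component is shrinking, and by $r_q(z)=\ell+z$ if it is growing. We take $M\geq\ell+1$ for all levels of all the automata that we use.

Rewrite the guard of each transition $(q,\varphi,q')$ in the variables $r=r_q(z)$ and $r'=r_{q'}(z')$. It has the following property:
\begin{quote}
$(*)$ for $z\in(0,1]$, one of its inequalities has the form $r'\geq g(r)$, where $g(r)>r$.
\end{quote}
Inside a component this is one half of $z'=\theta z$. Between components it is one of the bounds $0\leq z'\leq1$.

For each state $q$ and each $j\in\{1,2\}$ we create a single gadget $[q,j]$, in which Player~$j$ carries the register. Let $i=3-j$. To an inequality $\alpha r+\beta r'+\gamma\geq0$ we associate
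\[
\Theta=(\alpha^++1)c_j-(\alpha^-+1)o_j+\beta^+c_i-\beta^-o_i+\gamma,
\]
where $\alpha^+=\max(\alpha,0)$ and $\alpha^-=\max(-\alpha,0)$, and likewise for $\beta$. A transition $(q,\varphi,q')$ whose inequalities yield $\Theta_1,\dots,\Theta_n$ becomes
\[
\g{Wait}(i);\ \g{All}_3\bigl(\g{Test}(\Theta_1),\ \dots,\ \g{Test}(\Theta_n),\ \ \g{Pay}(j);[q',i]\bigr).
\]
In these $\g{Wait}$ gadgets only, the self-loop pays $0$ to Player~3; we do not use (F5) for him there. If $q$ is existential, $[q,j]$ is a vertex where the leader chooses a transition. If $q$ is universal, $[q,j]$ is $\g{All}_3$ of its transitions. Finally, let
\[
\g{Check}(F)=\g{Wait}(1);\ \g{All}_3\bigl(\g{Test}(c_3-o_1),\ [q_F,1]\bigr).
\]

\begin{lemma}\label{lem:check}
Let $h$ enter $\g{Check}(F)$, let $z_0\in(0,1]$ and let $r_0=2-z_0$.
\begin{enumerate}
\item If $h$ is empty and stores $r_0$, then $z_0\in F$.
\item If $z_0\in F$, the leader can play after $h$ so that $\val_1(h)\geq r_0$, and so that $h$ is clean provided that $\crd_3(h)\geq r_0$.
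\end{enumerate}
\end{lemma}
\begin{proof}
1. Call an extension $g$ of $h$ a \emph{$(q,r,\eta)$-node} if it enters $[q,j]$ for some $j$, with $\val_j(g)\geq r-\eta$ and $\crd_1(g),\crd_2(g)\leq r+\eta$. Let $S_q$ be the set of $z\in(0,1]$ such that there is a $(q,r_q(z),\eta)$-node for every $\eta>0$.

As in Lemma~\ref{lem:cmp}, the first test gives $\val_1(h)\leq\crd_3(h)\leq r_0$. So $\val_1(h)=r_0$, and $z_0\in S_{q_F}$ by (F4) and (F2). It remains to prove that $(S_q)$ is an invariant.

Let $z\in S_q$ and $r=r_q(z)$, and take $(q,r,\eta)$-nodes for a sequence of values $\eta\to0$. If $q$ is universal, fix any transition $(q,\varphi,q')$. If $q$ is existential, pass to a subsequence on which the leader always chooses the same transition. From each of these nodes, follow the transition to $\g{Wait}(i)$, and let $d\in[0,M]$ be $\val_i$ at its entry. By (F4), Player~$i$ can leave the loop at a node where $\val_i\geq d-\eta$. There his credit is at most $\max(r+\eta,d)$. By (F2) and Lemma~\ref{lem:test}, each inequality of the guard satisfies
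\[
\alpha r+(|\alpha|+2)\eta+\beta^+\max(r+\eta,d)-\beta^-(d-\eta)+\gamma\geq0 .
\]
For the inequality of $(*)$, this forces $d>r+\eta$ when $\eta$ is small. Pass to a subsequence on which $d$ tends to some $r'$. In the limit, $\alpha r+\beta r'+\gamma\geq0$ for every inequality of the guard. So $r'=r_{q'}(z')$ with $\varphi(z,z')$, and $z'\in(0,1]$.

Now continue through $\g{Pay}(j)$ to $[q',i]$. There $\val_i\geq d-\eta$ by (F2), and the credits of Players 1 and 2 are at most $d$ by Lemma~\ref{lem:pay}. This is a $(q',r',\eta+|d-r'|)$-node. Hence $z'\in S_{q'}$.

2. After $m$ loops in $\g{Wait}(1)$, the leader sets $o_1=(1-2^{-m})r_0$. She plays the first test with $o_1$ and $o_3=0$. Whenever the play enters some $[q,j]$, she has in mind a number $r=r_q(z)$ with $z\in L(q)$, and an amount $o_j<r$. Initially these are $r_0$ and $o_1$. She picks a transition if $q$ is existential, and in both cases a number $z'\in L(q')$ that satisfies the guard. Let $r'=r_{q'}(z')$. After $m$ loops in $\g{Wait}(i)$ she sets $o_i=(1-2^{-m})r'$. She plays the tests with $o_j,o_i$, and pays $o_j$ in $\g{Pay}(j)$.

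By (F5) and Lemma~\ref{lem:test}, $\val_j\geq o_j$ at $[q,j]$. Applying this also to $[q',i]$, we get $\val_i\geq o_i$ after the loop, and so $\val_i\geq r'$ at the entry of $\g{Wait}(i)$. In the same way $\val_1(h)\geq r_0$. Thus, in the tests of a transition, the credits of $j$ and $i$ are at least $c_j=r$ and $c_i=r'$, and
\[
\Theta(c,o)=(\alpha r+\beta r'+\gamma)+(\alpha^-+1)(r-o_j)+\beta^-(r'-o_i)>0 .
\]
So these tests are clean. The first test is clean because $o_1<r_0\leq\crd_3(h)$. By (F1), no other play that avoids the sinks is a Nash outcome: the leaf of $\g{Pay}(j)$ gives $o_j<r$ to $j$, waiting forever gives $0$ to the follower who waits, and taking infinitely many transitions gives $0$ to Player~3.
\end{proof}

\subsection{The reduction}

\paragraph{The game}
Let $C\subseteq[\frac12,1]$ and $F_2,F_3,F_5,F_7$ be effectively closed. The initial vertex $v_0$ belongs to Player~3, who has two options. The first is the \emph{lure}: another vertex of his, with a self-loop of weight $(\top,\top,0)$ and an edge to $\g{Leaf}(\{(\top,\top,y)\mid0\leq y\leq2\})$. The second is
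\[
\g{Offer}_2(\g{Goal});\ \g{Block}(3);\ \g{Demand}_1(\g{Init});\ \g{All}_2(\g{Check}(C),\g{Loop}),
\]
where
\begin{align*}
\g{Goal}&=\g{Leaf}(\{(\top,2-s,s)\mid1\leq s\leq\tfrac32\}),\\
\g{Init}&=\g{Wait}(3);\ \g{All}_2\bigl(\g{Test}(c_2-o_3+3),\ \g{Test}(c_1+2c_3-o_3-5)\bigr),\\
\g{Loop}&=\g{All}_2(X_2,X_3,X_5,X_7).
\end{align*}
In $X_e$, the leader chooses between $\g{Check}(F_e)$ and $\g{Step}(e)$, and the exit of $\g{Step}(e)$ returns to $\g{Loop}$. This creates four cycles of equal length through $\g{Loop}$. Their edges have weight $(2,2,2)$, except that the first edge of the cycle for $e=7$ has weight $(0,2,2)$. The leader's weight is $1$ on the cycles of $\g{Goal}$ and $0$ elsewhere. Each $\sigma_0$ has exactly one play that enters $\g{Goal}$, which we call its \emph{goal play}.

We can now check that credits are at most $M$ at the entry of every test. Tests are not nested and have no exit. We have $\val_3\leq2$ at $v_0$ and $\val_2\leq1$ at $\g{Offer}_2(\g{Goal})$. Any other free vertex of a follower $a$ that precedes a test belongs to $\g{Wait}(a)$, $\g{All}_a$, $\g{Demand}_a$, $\g{Pay}(a)$, or to an offer that leads to $\g{Wait}(a)$. There $\val_a\leq M$ by (F3) and (F4).

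\begin{proposition}\label{prop:game}
In this game the following hold.
\begin{enumerate}
\item For every $\sigma_0$ and every $\epsilon>0$, some $\epsilon$-Nash outcome avoids $\g{Goal}$.
\item If the goal play $\pi$ of $\sigma_0$ is its unique Nash outcome, then $x=2-\MP_3(\pi)$ belongs to $C$ and there is no escape from $x$.
\item If $x\in C$ and there is no escape from $x$, then the leader has a strategy whose goal play pays $(\top,x,2-x)$ and is its unique Nash outcome.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Take a play in the lure that is within $\epsilon$ of the supremum for Player~3 among such plays. Players 1 and 2 get $\top$. If Player~3 takes his second option, the others hold him to $0$ with $\g{Block}(3)$. So Lemma~\ref{lem:nash} applies.

2. Let $s=\MP_3(\pi)$. Then $s\in[1,\frac32]$ and $\MP_2(\pi)\leq2-s$. As $\pi$ is a Nash outcome, the credits at $\g{Demand}_1(\g{Init})$ satisfy
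\begin{equation}\label{eq:start}
\crd_1=0,\qquad\crd_2\leq2-s\leq s,\qquad\crd_3\leq s.
\end{equation}
From there on all nodes are empty. Let $d_1$ be $\val_1$ at this demand, and let $d_3$ be $\val_3$ at the entry of $\g{Init}$. By Lemma~\ref{lem:test}, (F2) and (F4), the two tests of $\g{Init}$ give
\[
d_3\leq5-s\qquad\text{and}\qquad d_1+2\max(s,d_3)-d_3\geq5.
\]
If $d_3\geq s$, then $d_1\geq5-d_3\geq s$. Otherwise $d_1\geq5-2s\geq s$. By (F2) and (F3), the nodes that enter $\g{Check}(C)$ and $\g{Loop}$ therefore store $s=2-x$. Lemma~\ref{lem:check} gives $x\in C$.

Suppose that $e_0e_1\dots$ is an escape from $z_0=x$, and let Player~2 choose these letters in $\g{Loop}$. By induction, the $n$-th visit of $\g{Loop}$ takes place and stores $2-z_n$. Indeed, the node reached after the leader's choice in $X_{e_n}$ stores the same number. As $z_n\notin F_{e_n}$, Lemma~\ref{lem:check} shows that she has chosen $\g{Step}(e_n)$, and Lemma~\ref{lem:step} applies. By the same lemma, all credits along the resulting play are smaller than $2$. Its payoff is $(2,2,2)$, because the frequency of $7$ tends to $0$. So it is a Nash outcome by (F1), a contradiction.

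3. Let $s=2-x$. The leader plays as follows.
\begin{itemize}
\item In the lure she pays $(1-2^{-m})s$ to Player~3 after $m$ loops. In $\g{Goal}$ she realizes $(\top,x,s)$.
\item In $\g{Init}$, after $m$ loops, she plays the tests with $o_3=(1-2^{-m})(x+3)$ and $o_1=o_2=0$.
\item In $\g{Check}(C)$ she plays as in Lemma~\ref{lem:check} for the number $x$.
\item In $\g{Loop}$ she keeps track of $z_0=x$ and $z_{n+1}=z_n/e_n$. If $z_n\in F_{e_n}$, she chooses $\g{Check}(F_{e_n})$ and plays as in Lemma~\ref{lem:check}. Otherwise she chooses $\g{Step}(e_n)$ and plays as in Lemma~\ref{lem:step} with $r=2-z_n$.
\end{itemize}
The goal play is a Nash outcome, as the lure pays Player~3 less than $s$, and Player~2 can be blocked if he continues. We show that there is no other.

We have $\val_3(v_0)\geq s$, which excludes the plays of the lure. Once Player~2 has declined $\g{Goal}$, we have $\crd_3\geq s$ and $\crd_2\geq x>0$. This excludes the sinks of all $\g{Block}$ and $\g{Cap}$ gadgets, which pay $0$ to Player~2 or Player~3. So clean nodes are empty.

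By Lemmas~\ref{lem:step} and~\ref{lem:check} and by (F5), $\val_1\geq2-z_n$ at the $n$-th visit of $\g{Loop}$, and $\val_1\geq s$ at $\g{Demand}_1(\g{Init})$. Also $\val_3\geq x+3$ at the entry of $\g{Init}$. With $c_1=s$, $c_2=x$ and $c_3=x+3$, both expressions of $\g{Init}$ equal $x+3-o_3>0$. So its tests are clean, and waiting forever in it pays $0$ to Player~3. By the same two lemmas and induction on $n$, $\crd_3\geq2-z_n$ at the $n$-th visit of $\g{Loop}$, and the entries of all checks and comparisons are clean.

There remain the plays that visit $\g{Loop}$ infinitely often. Along such a play $z_n\notin F_{e_n}$ for all $n$. As there is no escape, the frequency of $7$ does not tend to $0$, and so $\MP_1<2$. But $2-z_n$ tends to $2$, so (F1) excludes this play too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Build the game from the sets of Lemma~\ref{lem:escape}. By part 1 of Proposition~\ref{prop:game}, every $\epsilon>0$ contributes $0$ to the supremum that defines $\ASV(\sigma_0)(v_0)$. So this number is $1$ if the goal play is the unique Nash outcome, and $0$ otherwise. By parts 2 and 3, the first case occurs for some $\sigma_0$ iff there is no escape from some $x_\xi$, that is, iff $\mathcal P\neq\varnothing$.
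\end{proof}

\section{Strategies, values and rational synthesis}

\paragraph{On the strategies that the leader needs}
With one follower, finite memory is enough to approach the value~\cite{BGR}, and the value is rational~\cite{FGR}. The next theorem shows what replaces these two properties.

\begin{theorem}\label{thm:strategies}
\leavevmode
\begin{enumerate}
\item For any number of followers and any rational $c<\ASV(v)$, some $\Delta^1_2$ strategy $\sigma_0$ satisfies $\ASV(\sigma_0)(v)>c$.
\item For every $\Delta^1_2$ set $A\subseteq\N$ there is a game with three followers such that $\ASV(v_0)\geq1$, the set $A$ is computable from the real $\ASV(v_0)$, and $A$ is arithmetical in every $\sigma_0$ with $\ASV(\sigma_0)(v_0)\neq0$.
\end{enumerate}
In particular, there is a game with three followers whose value is positive and not hyperarithmetical, and in which every hyperarithmetical strategy has value $0$.
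\end{theorem}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:upper} and (D3).

For part 2, write $n\in A$ as $\exists\zeta\,R_1(n,\zeta)$ and $n\notin A$ as $\exists\zeta\,R_0(n,\zeta)$, with $R_0,R_1$ in $\Pi^1_1$. Consider the $\xi$ that code a sequence $\chi,\zeta_0,\zeta_1,\dots$ of elements of $2^\omega$ such that $R_{\chi(n)}(n,\zeta_n)$ for all $n$. They form a nonempty $\Pi^1_1$ set, and each of them computes $A$. By (D3), this set contains a $\Pi^1_1$ set $\mathcal P=\{\xi\}$.

Take the game for $\mathcal P$, and replace the leader's weights in $\g{Goal}$ by twice those of Player~2 before scaling, that is, by $1$ and $2$. This does not affect the responses. By Proposition~\ref{prop:game}, if $\sigma_0$ has a nonzero value, then its goal play $\pi$ satisfies $2-\MP_3(\pi)=x_\xi$, and its value is $2\MP_2(\pi)\leq2x_\xi$. So $x_\xi$, and hence $A$, is arithmetical in $\sigma_0$. The strategy of part 3 of the proposition attains $2x_\xi$, so $\ASV(v_0)=2x_\xi$.

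For the last claim, let $A$ be $\Pi^1_1$-complete. It is $\Delta^1_2$, and it is not arithmetical in any hyperarithmetical set.
\end{proof}

\paragraph{Without the existence requirement}
The \emph{non-cooperative rational synthesis problem} asks whether the leader has a strategy all of whose Nash outcomes satisfy $\MP_0>c$. A strategy without Nash outcomes is accepted.

\begin{theorem}\label{thm:ncrs}
Non-cooperative rational synthesis is $\Pi^1_1$-hard for mean-payoff games with three followers.
\end{theorem}
\begin{proof}
Restrict the leaf of the lure to $0\leq y\leq1$, restrict $\g{Goal}$ to $s=1$, and let $C=\{1\}$ and $c=0$. Then \eqref{eq:start} holds with $s=1$ for every $\sigma_0$. This was the only use of the existence of a Nash outcome in part 2 of Proposition~\ref{prop:game}. So the instance is positive iff there is no escape from $1$. Given a computable tree $T$, define the sets $F_e$ as in the proof of Lemma~\ref{lem:escape}, with $1$ in place of $x_\xi$ and $T$ in place of $T_\xi$. There is no escape from $1$ iff $T$ has no infinite branch, and we conclude by (D2).
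\end{proof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:escape}}

\paragraph{The set $C$}
We use an effective form of Mycielski's construction~\cite{Myc}. We define nondegenerate closed rational intervals $I_u$ for $u\in\{0,1\}^*$, starting with $[\frac12,1]$ for the empty word. At stage $n$, choose inside each interval of the previous stage two disjoint intervals of length at most $2^{-n}$. Then go through all ordered pairs $u\neq u'$ of length $n$ and the first $n$ positive rationals $\rho$, and shrink $I_u$ and $I_{u'}$ so that $\rho I_u\cap I_{u'}=\varnothing$.

Let $x_\xi$ be the point common to the $I_u$ for the prefixes $u$ of $\xi$, and let $C$ be the set of these points. The map and its inverse are computable, and $C$ is effectively closed. Moreover, $x_\xi/x_{\xi'}$ is irrational when $\xi\neq\xi'$.

\paragraph{The sets $F_e$}
Take the trees $T_\xi$ of (D2). Fix a computable bijection from $\N^*$ to $\N$ that gives the code $0$ to the empty sequence and gives each other sequence a larger code than its parent. Write $m\prec m'$ if $m'$ codes an element of $T_\xi$ and $m$ codes its parent. For $\bar n=(n_2,n_3,n_5,n_7)\in\N^4$, we define which letters are \emph{legal} at $(\xi,\bar n)$:
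\begin{itemize}
\item $2$ is legal if $n_5$ is even and $n_2+n_3<(n_5+1)n_7$;
\item $3$ is legal if $n_5$ is odd and $n_2+n_3<(n_5+1)n_7$;
\item $5$ is legal if $n_5$ is even and $n_3\prec n_2$, or if $n_5$ is odd and $n_2\prec n_3$;
\item $7$ is always legal.
\end{itemize}
Let $F_e=\{x_\xi\,2^{-n_2}3^{-n_3}5^{-n_5}7^{-n_7}\mid e\text{ is not legal at }(\xi,\bar n)\}$.

For fixed $\bar n$, legality is computable from a prefix of $\xi$ of computable length. So the part of $F_e$ that comes from $\bar n$ is the intersection of a computable decreasing sequence of finite unions of closed rational intervals. For rational $\delta>0$, only a computable finite set of $\bar n$ can contribute to $[\delta,1]$. Hence $F_e$ is effectively closed.

The number $x_\xi\,2^{-n_2}3^{-n_3}5^{-n_5}7^{-n_7}$ determines $\xi$ and $\bar n$. So, with $\bar n$ counting the letters played so far, an escape from $x_\xi$ is a sequence of legal letters in which the frequency of $7$ tends to $0$.

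\paragraph{Correctness}
Consider an escape. If $n_5$ stayed below some bound $B$, we would always have $n_2+n_3\leq(B+1)n_7$, and the frequency of $7$ would not tend to $0$. So $5$ is played infinitely often. Between two consecutive occurrences, the counter that held the larger code does not move. We obtain a chain $0\prec m_1\prec m_2\prec\cdots$, that is, an infinite branch of $T_\xi$.

Conversely, let $0\prec m_1\prec m_2\prec\cdots$ be given. Raise $n_2$ to $m_1$ and play $5$, raise $n_3$ to $m_2$ and play $5$, raise $n_2$ to $m_3$, and so on. Insert a $7$ only when the next $2$ or $3$ is not yet legal. Just before each $7$ we have $n_7\leq(n_2+n_3)/(n_5+1)$, and $n_5$ tends to infinity. So the frequency of $7$ tends to $0$, and this is an escape. \qed

\subsection{Proof of Lemma~\ref{lem:automaton}}

We leave the constraint $0\leq z'\leq1$ implicit. Let $\g{yes}$ be a state with the single loop $z'=z/2$, so that $L(\g{yes})=(0,1]$. Let $\g{no}$ have a single transition, to $\g{yes}$, with an unsatisfiable guard.

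\paragraph{Step 1: products of primes}
For a finite set $U$ of primes, let $g_U$ be an existential state. It has a loop $z'=pz$ for each $p\in U$, and a transition to $\g{yes}$ with guard $z=z'=1$. From $z>0$, the loops can be taken only finitely often. So $L(g_U)$ is the set of numbers $1/n$ such that all prime factors of $n$ are in $U$.

\paragraph{Step 2: decidable sets}
Let $A\subseteq\N^2$ be decidable. We build a state whose language is $\{2^{-a}3^{-b}\mid(a,b)\in A\}$. Take a deterministic machine with $m\geq2$ counters that halts from $(a,b,0,\dots,0)$ iff $(a,b)\notin A$~\cite{Minsky}. Let $p_1<\dots<p_m<p$ be the first $m+1$ primes, and let $U$ be their set. The counter values $n_1,\dots,n_m$ are encoded by any number $p^{-n}\prod_ip_i^{-n_i}$ with $n\in\N$. Each instruction becomes a state.
\begin{itemize}
\item The halting instruction is $\g{no}$.
\item An increment of counter $i$ has the transition $z'=z/(p\,p_i)$ to the next instruction.
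\item A test-and-decrement of counter $i$ is existential, with transitions $z'=z/p$ to two universal states. The first has the transitions $z'=z$ to $g_{U\setminus\{p_i\}}$ and $z'=z/p$ to the instruction for the zero case. The second has the transitions $z'=p_iz$ to $g_U$ and $z'=p_iz/p$ to the instruction for the other case.
\end{itemize}
All transitions among the instruction states and these auxiliary states have a factor smaller than $1$, so their components are shrinking. On an encoding, only the correct case passes its test from Step~1. So an encoding is in the language of an instruction iff the machine does not halt from that configuration. The required state is universal, with transitions $z'=z$ to $g_{\{2,3\}}$ and to the first instruction.

\paragraph{Step 3: effectively closed sets}
The map $z\mapsto y=(1+z)/4$ sends $(0,1]$ onto $(\frac14,\frac12]$. As $\log2/\log3$ is irrational, the numbers $2^a3^{-b}$ with $a,b\in\N$ are dense in the positive reals. So we can compute a sequence of open intervals $(l_N,u_N)$, $N\in\N$, with ends of this form in $[\frac15,1]$, such that $z\in F$ iff $y$ lies in none of them. We delay the enumeration by inserting copies of the empty interval $(1,1)$, so that $32^{-N}l_N$ and $32^{-N}u_N$ have the form $2^{-a}3^{-b}$ with $a,b\in\N$. The size of such a number determines $N$, so the two sets of exponents are decidable. Step~2 gives states $q_l$ and $q_u$ with
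\[
L(q_l)=\{32^{-N}l_N\mid N\in\N\}\qquad\text{and}\qquad L(q_u)=\{32^{-N}u_N\mid N\in\N\}.
\]

The state $q_F$ has the single transition $z'=(1+z)/4$ to a universal state $q_1$. This state has the loop $z'=z/32$ and the transition $z'=z$ to an existential state $q_2$. Finally, $q_2$ has the transitions $z\leq z'\leq4z$ to $q_l$ and $z/4\leq z'\leq z$ to $q_u$.

Consider $q_2$ on the number $32^{-N}y$. Its successors lie in $32^{-N}(\frac1{16},2]$. A number $32^{-N'}l_{N'}$ or $32^{-N'}u_{N'}$ can be in this range only if $N'=N$. We always have $l_N\leq4y$ and $u_N\geq y/4$. Hence $32^{-N}y\in L(q_2)$ iff $y\leq l_N$ or $u_N\leq y$. So $z\in L(q_F)$ iff $y$ avoids all the intervals, that is, iff $z\in F$. \qed

\end{document}
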